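\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Complexity of the Generalized Conditional Gradient Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized conditional gradient methods minimize a smooth convex function $F$ plus a strongly convex regularizer, and they call the conjugate of the regularizer only at computed negative gradients of $F$. We determine, up to logarithmic factors, the best global rate under this restriction. For condition number $\kappa$, the complexity is $\widetilde\Theta(\kappa^{3/4})$. It lies strictly between the cost $\kappa$ of the basic method and the cost $\sqrt\kappa$ of methods that average gradients. If $F$ itself has condition number $Q$, the complexity is $\widetilde\Theta(\min\{\sqrt{\kappa Q},\kappa^{3/4}\})$. The upper bound is attained by a two-state method that applies momentum to $\nabla F(x)$ and needs only $\widetilde O(\sqrt\kappa)$ conjugate evaluations. The lower bound holds for every deterministic method, with arbitrary memory and adaptivity, and follows from an explicit construction.
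\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:reg}
\min_{x\in\mathbb R^d}F_\sigma(x),\qquad F_\sigma(x):=F(x)+T_\sigma(x),
\end{equation}
where $F$ is convex and $\Lambda$-smooth, and $T_\sigma$ is $\sigma$-strongly convex. Write $\kappa=\Lambda/\sigma$. The generalized conditional gradient (GCG) method \cite{BLM} moves from $x$ toward the oracle point
\begin{equation}\label{eq:oracle}
x^{++}:=\nabla T_\sigma^*(-\nabla F(x))=\argmin_s\{\langle\nabla F(x),s\rangle+T_\sigma(s)\}.
\end{equation}
It is mirror descent on the dual problem \cite{Bach} and reduces the error by a constant factor in $O(\kappa)$ steps \cite{LFN}.

Chen and Xu \cite{CX} accelerate this iteration with an adaptive Hessian-driven Nesterov scheme (AHNAG). Like GCG, their method evaluates $T_\sigma^*$ only at points $v=-\nabla F(x)$ with $x$ known. This coupling makes the dual value and the stopping gap computable. Their accelerated rate holds near a nondegenerate minimizer, while their global rate is not accelerated. In contrast, $\widetilde O(\sqrt\kappa)$ steps suffice globally if $\nabla T_\sigma^*$ may be evaluated at averages of negative gradients \cite{DG,BL}. We ask what the coupling itself costs:
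\begin{center}
\emph{What is the best global rate of a method that calls $T_\sigma^*$ only as GCG does?}
\end{center}

Let $N(\kappa,Q,\varepsilon)$ be the least number of such calls with which a deterministic method can guarantee relative error $\varepsilon$ in every dimension, when $F$ has condition number at most $Q\leq\infty$. For $\kappa$, $Q$, and $1/\varepsilon$ above absolute constants, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:main}
c\sqrt\kappa\,\min\Bigl\{\sqrt Q,\frac{\kappa^{1/4}}{\sqrt{\log\kappa}}\Bigr\}\log\frac1\varepsilon
\ \leq\ N(\kappa,Q,\varepsilon)\ \leq\
C\sqrt\kappa\,\min\bigl\{\sqrt Q\log\kappa,\ \kappa^{1/4}\bigr\}\log\frac\kappa\varepsilon .
\end{equation}
Here and below, $c$ and $C$ denote positive absolute constants. For general convex $F$, the optimal exponent of $\kappa$ is therefore $3/4$. Global acceleration is possible, but no line search, restart, or safeguard recovers the square-root rate.

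The upper bound comes from discretizing the flow
$$
\frac1\Lambda\frac{\mathrm d}{\mathrm dt}\nabla F(x)=y-x,\qquad y'=x^{++}-y.
$$
The scheme takes $\widetilde O(\sqrt\kappa)$ steps. Each step solves a proximal problem for $F$ with condition number $O(\sqrt\kappa)$, which costs $O(\kappa^{1/4})$ gradients. The lower bound has the same product form. An approximate solution must involve about $\sqrt\kappa$ blocks of variables, and the oracle withholds each block until about $\kappa^{1/4}$ calls have been spent on the preceding one.

To our knowledge, the best previous bounds for this oracle and general convex $F$ were the $O(\kappa)$ cost of GCG and the classical $\Omega(\sqrt\kappa)$ bound \cite{NY,Nesterov}. Lower bounds under relative smoothness \cite{DTdB,AO} concern classes in which acceleration fails even with unrestricted queries. Those for linear minimization oracles \cite{Jaggi,GL} also hold for arbitrary query directions. O'Donoghue \cite{OD} works with the class \eqref{eq:reg} and exhibits cycles of one particular method with averaged gradients. Our lower bound concerns all deterministic coupled methods, on instances that uncoupled methods solve at the square-root rate.

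Several tools are borrowed. The method uses extrapolated oracle values \cite{LZ}, a relative error test \cite{SS}, and an inner solver that is optimal for the gradient norm, as in the sliding method of \cite{KBBGS}. The hard instance uses Nesterov's tridiagonal chain \cite{Nesterov}, staggered linear pieces in the manner of \cite{NY}, and the usual resisting rotation \cite{NY,CDHS}. The new element is a way to join the chains and the linear pieces so that their costs multiply.

Section~\ref{sec:model} defines the oracle. Section~\ref{sec:method} presents the method and its convergence. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{The coupled oracle for regularized convex problems}\label{sec:model}

\subsection{Problem class and oracle calls}
All norms are Euclidean. Let $\mathcal P(\kappa,Q)$, with $\kappa\geq2$ and $1\leq Q\leq\infty$, consist of the problems \eqref{eq:reg}, in any dimension, with the following properties. The function $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, where $\mu\geq0$, and has a $\Lambda$-Lipschitz gradient. The function $T_\sigma$ is proper, lower semicontinuous, and $\sigma$-strongly convex. Finally, $\Lambda/\sigma\leq\kappa$ and $\Lambda/\mu\leq Q$. The minimizer $x^\star$ is unique and satisfies $(x^\star)^{++}=x^\star$.

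A \emph{coupled call} at any $x\in\mathbb R^d$ returns
$$
F(x),\qquad v=-\nabla F(x),\qquad T_\sigma^*(v),\qquad x^{++}=\nabla T_\sigma^*(v).
$$
All methods in \cite{CX} use only this information. A \emph{free call} at any $v\in\mathbb R^d$ returns $T_\sigma^*(v)$ and $\nabla T_\sigma^*(v)$.

A deterministic method knows $\mu,\Lambda,\sigma$ and a starting point $x_0\in\dom T_\sigma$. Its queries and its output $\hat x$ are arbitrary functions of the earlier answers. The \emph{relative error} is either of the ratios
\begin{equation}\label{eq:errors}
\frac{F_\sigma(\hat x)-F_\sigma(x^\star)}{F_\sigma(x_0)-F_\sigma(x^\star)},\qquad
\frac{\|\hat x-x^\star\|^2}{\|x_0-x^\star\|^2}.
\end{equation}
The bounds \eqref{eq:main} hold for both.

\subsection{The stopping gap}
Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. A convex $L$-smooth function $h$ satisfies \cite[Theorem~2.1.5]{Nesterov}
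\begin{equation}\label{eq:coco}
D_h(x,y)\geq\frac{\|\nabla h(x)-\nabla h(y)\|^2}{2L},\qquad
\langle\nabla h(x)-\nabla h(y),x-y\rangle\geq\frac{\|\nabla h(x)-\nabla h(y)\|^2}{L}.
\end{equation}
This applies to $T_\sigma^*$ with $L=1/\sigma$. We also use the stopping gap of \cite{CX}:
\begin{equation}\label{eq:gap}
\frac\sigma2\|x^{++}-x^\star\|^2\leq F_\sigma(x^{++})-F_\sigma(x^\star)\leq D_F(x^{++},x)\leq\frac\Lambda2\|x^{++}-x\|^2.
\end{equation}
The middle inequality holds because $x^{++}$ minimizes the lower model $F_\sigma-D_F(\cdot,x)$.

\section{Global acceleration with coupled calls}\label{sec:method}

\subsection{The flow and the algorithm}
Without its Hessian-driven damping, the flow in \cite{CX} is $x'=y-x$, $y'=x^{++}-y$. We keep the second equation and replace $x'$ in the first by the velocity of $\nabla F(x)/\Lambda$. Momentum then acts on the argument of the conjugate oracle.

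Set $\alpha=1/(2\sqrt\kappa)$ and $q=1-\alpha$. We treat the first equation implicitly, using a prediction $c_k$ of $y_{k+1}$:
$$
\frac{q}{\alpha\Lambda}\bigl(\nabla F(x_{k+1})-\nabla F(x_k)\bigr)=c_k-x_{k+1}.
$$
This is the optimality condition for
\begin{equation}\label{eq:inner}
\varphi_k(x):=\frac{q}{\alpha\Lambda}D_F(x,x_k)+\frac12\|x-c_k\|^2.
\end{equation}
Algorithm~\ref{alg:main} minimizes $\varphi_k$ inexactly, starting from the relaxed GCG point $x_k^+$.

\begin{algorithm}[H]
\caption{GCG with momentum in the gradient}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $y_0=x_0$ and compute $x_0^{++}$.
\FOR{$k=0,1,\ldots$}
\STATE Set $x_k^+=qx_k+\alpha x_k^{++}$ and $c_k=qy_k+\alpha x_k^{++}$.
\STATE Starting from $x_k^+$, find $x_{k+1}$ with $\|\nabla\varphi_k(x_{k+1})\|\leq\frac13\|x_{k+1}-x_k^+\|$.
\STATE Compute $x_{k+1}^{++}$ and set $y_{k+1}=qy_k+\alpha x_{k+1}^{++}$.
\ENDFOR
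\end{algorithmic}
\end{algorithm}

\subsection{Contraction of the energy}
The algorithm commutes with translations and is unchanged by scaling the objective. In the proofs we therefore take $\Lambda=1$ and $x^\star=0$. Put $v^\star=-\nabla F(0)$ and
$$
G(u):=T_\sigma^*(v^\star-u)-T_\sigma^*(v^\star).
$$
Then $G$ is convex and $\kappa$-smooth, with $G(0)=0$ and $\nabla G(0)=0$. Define
$$
u_k=\nabla F(x_k)-\nabla F(0),\qquad w_k=\nabla G(u_k)=-x_k^{++},\qquad
\xi_k=x_k-u_k,\qquad e_k=y_k-\xi_k,
$$
and the energy
$$
\mathcal E_k:=G(u_k)+\langle\xi_k,u_k\rangle+\tfrac12\|u_k\|^2+\tfrac12\|e_k\|^2.
$$
By \eqref{eq:coco},
\begin{equation}\label{eq:signs}
G(u_k)\geq\frac{\|w_k\|^2}{2\kappa},\qquad
\langle\xi_k,u_k\rangle\geq0,\qquad
\langle\xi_{k+1}-\xi_k,u_{k+1}-u_k\rangle\geq0.
\end{equation}
In particular, every term of $\mathcal E_k$ is nonnegative.

\begin{proposition}[One iteration]\label{prop:energy}
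Algorithm~\ref{alg:main} satisfies $\mathcal E_{k+1}\leq q\,\mathcal E_k$.
\end{proposition}
\begin{proof}
Let $\zeta=(u_{k+1}-qu_k)/\alpha$, $\Delta=w_{k+1}-w_k$, and $r=\nabla\varphi_k(x_{k+1})$. We have
$$
\frac q\alpha(u_{k+1}-u_k)=\zeta-u_{k+1}=q(\zeta-u_k),\qquad
c_k=y_{k+1}+\alpha\Delta=x_k^++q(e_k-u_k).
$$
Substitution in $r=\frac q\alpha(u_{k+1}-u_k)+x_{k+1}-c_k$ gives two expressions:
$$
r=\zeta-e_{k+1}-\alpha\Delta,\qquad r=q(\zeta-e_k)+x_{k+1}-x_k^+.
$$
The second and the test in line~4 imply $\|r\|\leq\frac q2\|\zeta-e_k\|$. Since $\alpha^2\leq q/(2\kappa)$, the first yields
\begin{equation}\label{eq:absorb}
\frac12\|\zeta-e_{k+1}\|^2\leq\|r\|^2+\alpha^2\|\Delta\|^2
\leq\frac q2\|\zeta-e_k\|^2+\frac q{2\kappa}\|\Delta\|^2.
\end{equation}

The $y$-update reads
\begin{equation}\label{eq:yupdate}
(e_{k+1}-qe_k)+(\xi_{k+1}-q\xi_k)+\alpha w_{k+1}=0.
\end{equation}
We pair each term with $\zeta$. Polarization gives
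$$
\langle e_{k+1}-qe_k,\zeta\rangle
=\frac12\|e_{k+1}\|^2-\frac q2\|e_k\|^2+\frac\alpha2\|\zeta\|^2
-\frac12\|\zeta-e_{k+1}\|^2+\frac q2\|\zeta-e_k\|^2,
$$
and $\alpha\|\zeta\|^2\geq\|u_{k+1}\|^2-q\|u_k\|^2$ by convexity. Expanding the second pairing gives
$$
\langle\xi_{k+1}-q\xi_k,\zeta\rangle
=\langle\xi_{k+1},u_{k+1}\rangle-q\langle\xi_k,u_k\rangle
+\frac q\alpha\langle\xi_{k+1}-\xi_k,u_{k+1}-u_k\rangle,
$$
whose last term is nonnegative by \eqref{eq:signs}. For the third, \eqref{eq:coco} and convexity of $G$ give
$$
\alpha\langle w_{k+1},\zeta\rangle
=q\langle w_{k+1},u_{k+1}-u_k\rangle+\alpha\langle w_{k+1},u_{k+1}\rangle
\geq G(u_{k+1})-qG(u_k)+\frac q{2\kappa}\|\Delta\|^2.
$$
The three pairings sum to zero by \eqref{eq:yupdate}. Using \eqref{eq:absorb}, we obtain $0\geq\mathcal E_{k+1}-q\mathcal E_k$.
\end{proof}

\subsection{Global rate and cost}
We use two known results for a convex $L$-smooth function $\varphi$ with minimizer $\bar x$. From a starting point $z_0$, one can compute with $O(n)$ gradients a point $z$ such that
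\begin{equation}\label{eq:smallgrad}
\|\nabla\varphi(z)\|\leq CLn^{-2}\|z_0-\bar x\|.
\end{equation}
It suffices to run the fast gradient method and then the method OGM-G of \cite{KF}, as observed in \cite{NGGD}. If $\varphi$ is also $(L/Q)$-strongly convex, then $n$ steps of the fast gradient method \cite{Nesterov} give
\begin{equation}\label{eq:smallgrad-sc}
\|\nabla\varphi(z)\|\leq CLe^{-n/(2\sqrt Q)}\|z_0-\bar x\|.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
On $\mathcal P(\kappa,Q)$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:rate}
F_\sigma(x_k^{++})-F_\sigma(x^\star)\leq D_F(x_k^{++},x_k)
\leq50\Lambda\kappa^2\Bigl(1-\frac1{2\sqrt\kappa}\Bigr)^k\|x_0-x^\star\|^2.
\end{equation}
Thus $x_k^{++}$ has relative error at most $\varepsilon$ once $k\geq2\sqrt\kappa\log(100\kappa^3/\varepsilon)$. Each iteration can be implemented with one oracle point and $O(\min\{\kappa^{1/4},\sqrt Q\log\kappa\})$ gradients of $F$.
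\end{theorem}
\begin{proof}
Since $e_0=u_0$ and $\|u_0\|\leq\|x_0\|$, we have $\mathcal E_0=G(u_0)+\langle x_0,u_0\rangle\leq2\kappa\|x_0\|^2$. Put $R_k=\kappa q^{k/2}\|x_0\|$. Proposition~\ref{prop:energy} and \eqref{eq:signs} give
$$
\|w_k\|\leq\sqrt{2\kappa\mathcal E_k}\leq2R_k,\qquad
\|u_k-e_k\|\leq2\sqrt{\mathcal E_k}\leq3R_k.
$$
From $y_k=q^kx_0-\alpha\sum_{j=1}^kq^{k-j}w_j$ and $\alpha/(1-\sqrt q)\leq2$, we get $\|y_k\|\leq5R_k$. Hence $x_k-x_k^{++}=y_k+u_k-e_k+w_k$ has norm at most $10R_k$, and \eqref{eq:gap} proves \eqref{eq:rate}. By strong convexity, both ratios in \eqref{eq:errors} are at most $100\kappa^3q^k$.

It remains to implement line~4. The function $\varphi_k$ is $\alpha^{-1}$-smooth and strongly convex with modulus at least $\max\{1,(\alpha Q)^{-1}\}$. Let $\bar x$ be its minimizer. By \eqref{eq:smallgrad} or \eqref{eq:smallgrad-sc}, with $L=2\sqrt\kappa$, the stated number of gradients produces $z$ with
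$$
\|\nabla\varphi_k(z)\|\leq\tfrac14\|x_k^+-\bar x\|
\leq\tfrac14\|x_k^+-z\|+\tfrac14\|\nabla\varphi_k(z)\|.
$$
The second inequality uses $\|z-\bar x\|\leq\|\nabla\varphi_k(z)\|$. Rearranging shows that $x_{k+1}=z$ passes the test.
\end{proof}

Counting every gradient as a coupled call gives the upper bound in \eqref{eq:main}.

\begin{remark}
The factor $\sqrt\kappa$ in the number of oracle points cannot be improved, even if gradients of $F$ cost nothing. For $F=\frac12\|\cdot\|^2$, the point $-x^\star$ minimizes $\frac12\|v\|^2+T_\sigma^*(v)$, an arbitrary $1$-strongly convex and $(1+\kappa)$-smooth function. The classical lower bound for the distance to its minimizer applies \cite{NY,Nesterov}.
\end{remark}

\section{Lower complexity bound}\label{sec:lower}

\subsection{Proof outline}
The instance is a sequence of blocks. Each block has a scalar \emph{mass} $a$ and auxiliary variables $z$. The regularizer rewards mass at a rate that decreases by the factor $1-\delta$ from one block to the next, where $\delta\asymp\kappa^{-1/2}$. It also limits the available mass. The oracle therefore ignores a block as long as the preceding one has a larger marginal value.

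A free call can lower this marginal value directly. A coupled call can lower it only by increasing the derivative of $F$ with respect to $a$. We attach chains of length $n$ to $a$, so that such an increase also creates a gradient in $z$ until the chains have been traversed. A perspective term in $T_\sigma$ turns this gradient into additional marginal value, which cancels the decrease.

For one chain the gain is quadratic in $a$ and the loss is linear, so the cancellation fails at small amplitudes. We use $1+\log_2n$ chains of geometrically increasing strength, each covering the initial range of the next.

Throughout the construction, fix an integer $J\geq1$ and $0<\delta\leq1/4$, and set
\begin{equation}\label{eq:parameters}
n=2^J,\quad \mu=\frac1{2n^2},\quad \ell=\frac{n^2\delta}4,\quad
\gamma=\frac{2^{13}}\delta,\quad \sigma=\frac{\delta^2}{2^{15}},\quad \rho=1-\delta.
\end{equation}
We assume $J\ell\leq1$ and write $b_+=\max\{b,0\}$.

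\subsection{One chain}
Let $V_i\subset\mathbb R^n$ be the span of the first $i$ coordinate vectors, with $V_0=\{0\}$. Let $K=\{(b,s):s\geq\sqrt n\,b_+\}$, the planar cone generated by $(-1,0)$ and $(1,\sqrt n)$. For $b\in\mathbb R$ and $z\in\mathbb R^n$, define
$$
\psi(b,z):=\frac12\dist\bigl((b,z_1),K\bigr)^2+\frac12\sum_{l=2}^n(z_{l-1}-z_l)^2+\frac\mu2\|z\|^2.
$$
The first term is convex and $1$-smooth.

\begin{lemma}[Gradient of an unfinished chain]\label{lem:chain}
Let $b\in\mathbb R$ and $z\in V_i$ with $i<n$. Then
$$
\nabla_z\psi(b,z)\in V_{i+1},\qquad 0\leq\partial_b\psi(b,z)\leq b_+,\qquad
\|\nabla_z\psi(b,z)\|\geq\frac{b_+}{4n}.
$$
\end{lemma}
\begin{proof}
The first claim holds because only consecutive coordinates interact. Write the projection of $(b,z_1)$ onto $K$ as $(b-\beta,z_1+\pi_1)$. The gradient of the first term of $\psi$ is $(\beta,-\pi_1)$. It lies in the polar cone of $K$, so
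$$
0\leq\beta\leq\sqrt n\,\pi_1.
$$
If $\beta>0$, then $b-\beta\geq0$. Otherwise, a small increase of the first coordinate of the projection would stay in $K$ and reduce the distance. This proves the second claim.

Put $\pi_l=z_{l-1}-z_l$ for $2\leq l\leq n$, $\pi_{n+1}=0$, and $g=\nabla_z\psi-\mu z$. Then $g_l=\pi_{l+1}-\pi_l$, so $|\pi_l|\leq\sqrt n\|g\|$ for every $l$. Since $z_n=0$, we have $z_l=\sum_{m>l}\pi_m$. Thus $\|z\|\leq n^2\|g\|$, and the choice of $\mu$ gives $\|\nabla_z\psi\|\geq\|g\|/2$. Finally, the projection belongs to $K$, so
$$
b\leq\beta+\frac{z_1+\pi_1}{\sqrt n}
\leq\sqrt n\,\pi_1+\frac1{\sqrt n}\sum_{l=1}^n\pi_l
\leq2n\|g\|\leq4n\|\nabla_z\psi\|.
$$
\end{proof}

\subsection{One block}
A block is an element $(a,z)$ of $\mathcal B=\mathbb R\times(\mathbb R^n)^{J+1}$, with $z=(z^0,\ldots,z^J)$. Write $\mathcal B_i=\mathbb R\times V_i^{J+1}$. Define
\begin{align*}
\Phi(a,z)&:=\frac\mu2a^2+\frac12(a-1)_+^2+\sum_{j=0}^J\psi\Bigl(\frac{2^j}{n}(a-j\ell),\,z^j\Bigr),\\
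\Theta(a,z)&:=-a+\frac{\|z\|^2}{2\gamma a}+\frac\sigma2\bigl(a^2+\|z\|^2\bigr)\qquad(a>0).
\end{align*}
Set $\Theta(0,0)=0$, and set $\Theta=+\infty$ at all other points with $a\leq0$. The perspective of a convex function is convex, so $\Theta$ is $\sigma$-strongly convex. It is also lower semicontinuous.

The function $\Phi$ is nonnegative and $\mu$-strongly convex, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Since $\sum_j4^j/n^2\leq4/3$, its second derivative in a direction $(a',z')$ is at most
$$
\bigl(\mu+1+\tfrac43\bigr)(a')^2+(1+4+\mu)\|z'\|^2.
$$
Hence $\Phi$ is $6$-smooth.

\begin{lemma}[Control of the mass derivative]\label{lem:block}
If $(a,z)\in\mathcal B_i$ with $i<n$, then
$$
\partial_a\Phi(a,z)\leq\frac\delta2+\frac{640}{\delta}\|\nabla_z\Phi(a,z)\|^2.
$$
\end{lemma}
\begin{proof}
Put $\tau=a/\ell$ and
$$
A=\sum_{j=0}^J4^j(\tau-j)_+,\qquad B=\sum_{j=0}^J4^j(\tau-j)_+^2.
$$
Lemma~\ref{lem:chain} gives
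$$
\partial_a\Phi\leq\mu a+(a-1)_++\frac{\ell}{n^2}A,\qquad
\|\nabla_z\Phi\|^2\geq\frac{\ell^2}{16n^4}B=\frac{\delta^2}{256}B.
$$
The term $j=0$ of $\ell A/n^2$ bounds $\mu a$. The term $j=J$ bounds $(a-1)_+$, because $J\ell\leq1$. Therefore $\partial_a\Phi\leq2\ell A/n^2=\delta A/2$.

It suffices to show that $A\leq5B+1$. The terms of $A$ with $\tau-j\geq1$ sum to at most $B$. At most one index satisfies $0<\tau-j<1$, and its term is at most $4^j$. This bound equals $1$ for $j=0$. For $j\geq1$, it is at most $4\cdot4^{j-1}(\tau-j+1)^2\leq4B$.
\end{proof}

The next lemma evaluates the oracle objective on one block when the oracle assigns it mass $t$.

\begin{lemma}[Marginal value of an unfinished block]\label{lem:marginal}
Let $(a,z)\in\mathcal B_i$ with $i<n$, and define
$$
\Gamma(t):=\max_s\bigl\{-\langle\nabla\Phi(a,z),(t,s)\rangle-\Theta(t,s)\bigr\},\qquad t\geq0.
$$
The maximizer satisfies $(t,s)\in\mathcal B_{i+1}$, and $\Gamma'(t)\geq\rho$ for $0\leq t\leq4/\delta$.
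\end{lemma}
\begin{proof}
Write $\nabla\Phi(a,z)=(p,g)$. The maximizer is $s=-\gamma tg/(1+\sigma\gamma t)$, which lies in $V_{i+1}^{J+1}$ by Lemma~\ref{lem:chain}. Substitution gives
$$
\Gamma(t)=(1-p)t-\frac\sigma2t^2+\frac{\gamma t\|g\|^2}{2(1+\sigma\gamma t)}.
$$
For $t\leq4/\delta$, we have $\sigma\gamma t\leq1$ and $\sigma t\leq\delta/2$. By Lemma~\ref{lem:block},
$$
\Gamma'(t)=1-p-\sigma t+\frac{\gamma\|g\|^2}{2(1+\sigma\gamma t)^2}
\geq1-\delta+\Bigl(\frac\gamma8-\frac{640}\delta\Bigr)\|g\|^2\geq\rho.
$$
\end{proof}

\subsection{The hard instance}
Let $x=(x^{(0)},\ldots,x^{(M-1)})\in\mathcal B^M$, and let $a_r$ be the mass of block $r$. Define
\begin{equation}\label{eq:instance}
F(x)=\sum_{r=0}^{M-1}\rho^{2r}\Phi(\rho^{-r}x^{(r)}),\qquad
T_\sigma(x)=\sum_{r=0}^{M-1}\rho^{2r}\Theta(\rho^{-r}x^{(r)})+\iota_{\mathcal C}(x),
\end{equation}
where $\iota_{\mathcal C}$ is the convex indicator of
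$$
\mathcal C=\Bigl\{x:\ \sum_{l\geq r}a_l\leq\frac{4\rho^r}{\delta}\ \text{ for }0\leq r<M\Bigr\}.
$$
The rescaling preserves curvature. Thus $F$ is $\mu$-strongly convex and $6$-smooth, and $T_\sigma$ is $\sigma$-strongly convex. The starting point is $x_0=0$.

Define nested subspaces by $W_0=\{0\}$ and
$$
W_{rn+i}=\mathcal B^r\times\mathcal B_i\times\{0\}^{M-r-1},\qquad0\leq r<M,\quad1\leq i\leq n.
$$

\begin{lemma}[Progress of one call]\label{lem:progress}
Let $0\leq k\leq(M-1)n$. If $x\in W_k$, then $\nabla F(x)$ and $x^{++}$ belong to $W_{k+1}$. If $v\in W_k$, then $\nabla T_\sigma^*(v)\in W_{k+n}$.
\end{lemma}
\begin{proof}
We first consider any vector $v$ such that, for some $r<M$ and $0\leq i<n$,
\begin{equation}\label{eq:front}
v^{(r)}=-\rho^r\nabla\Phi(a,z)\ \text{ with }(a,z)\in\mathcal B_i,\qquad v^{(l)}=0\ \text{ for }l>r.
\end{equation}
The earlier blocks of $v$ are arbitrary. We claim that $\nabla T_\sigma^*(v)\in W_{rn+i+1}$.

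The point $\nabla T_\sigma^*(v)$ maximizes $\langle v,\cdot\rangle-T_\sigma$. Denote its masses by $t_l\geq0$. The constraint $\mathcal C$ involves only masses, so the auxiliary variables are optimized separately in each block. For $l>r$ they vanish, and block $l$ contributes $\rho^lt_l-\sigma t_l^2/2$. Block $r$ lies in $\mathcal B_{i+1}$ and contributes $\rho^{2r}\Gamma(\rho^{-r}t_r)$. By Lemma~\ref{lem:marginal}, this function of $t_r$ has slope at least $\rho^{r+1}$ on $[0,4\rho^r/\delta]$.

Suppose that $\bar t=\sum_{l>r}t_l>0$. Move this mass to block $r$ and reoptimize the auxiliary variables. No tail sum increases, so the new point is feasible and $t_r+\bar t\leq4\rho^r/\delta$. Block $r$ gains at least $\rho^{r+1}\bar t$, while the later blocks lose strictly less. This contradicts optimality and proves the claim.

For $x\in W_k$, write $k=rn+i$ with $0\leq i<n$. Since $\nabla\Phi(0)=0$, the vector $v=-\nabla F(x)$ satisfies \eqref{eq:front}. It lies in $W_{k+1}$ by Lemma~\ref{lem:chain}, and so does $x^{++}$ by the claim. An arbitrary $v\in W_k$ satisfies \eqref{eq:front} with $r=\lceil k/n\rceil$, $i=0$, and $(a,z)=0$. The last assertion follows from $rn+1\leq k+n$.
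\end{proof}

\begin{lemma}[Error on a subspace]\label{lem:error}
Fix $k\geq0$ and choose $M$ with $\rho^{2(M-\lceil k/n\rceil)}\leq1/2$. At every point of $W_k$, both ratios in \eqref{eq:errors} are at least $\frac14e^{-4\delta k/n}$.
\end{lemma}
\begin{proof}
Let $x^\circ=(a^\circ,z^\circ)$ minimize $\Phi+\Theta$. This function vanishes at the origin and is negative at $(a,0)$ for small $a>0$. Its minimum is therefore negative. Since
$$
(\Phi+\Theta)(a,z)\geq\tfrac12(a-1)_+^2-a,
$$
we have $0\leq a^\circ<4$. The point with blocks $\rho^rx^\circ$ thus belongs to $\mathcal C$. It minimizes every block of $F_\sigma$ separately, so it equals $x^\star$.

Both errors are sums of nonnegative block errors on $\mathcal C$, and the objective error is infinite outside $\mathcal C$. At the starting point, the error of block $r$ is proportional to $\rho^{2r}$. A point of $W_k$ agrees with the starting point on all blocks $r\geq m:=\lceil k/n\rceil$. Both ratios are therefore at least
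$$
\frac{\sum_{r=m}^{M-1}\rho^{2r}}{\sum_{r=0}^{M-1}\rho^{2r}}
\geq\frac12\rho^{2m}\geq\frac14e^{-4\delta k/n}.
$$
The last step uses $\rho^2\geq1/2$ and $\rho\geq e^{-2\delta}$.
\end{proof}

These two lemmas already give the lower bound for any method whose queries and output stay in the span of earlier answers. Such a method may be randomized and may know the instance. We now remove the span restriction.

\subsection{Arbitrary deterministic methods}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\geq2^{22}$ and $48\leq Q\leq\infty$, and put
$$
\nu=\min\bigl\{\sqrt Q,\ \kappa^{1/4}/\sqrt{\log\kappa}\bigr\}.
$$
For every deterministic method making at most $N$ coupled calls and $N'$ free calls, there is a problem in $\mathcal P(\kappa,Q)$ on which both ratios in \eqref{eq:errors} are at least
\begin{equation}\label{eq:lower}
\frac14\exp\Bigl(-\frac{C}{\sqrt\kappa}\Bigl(\frac N\nu+N'\Bigr)\Bigr).
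\end{equation}
\end{theorem}
\begin{proof}
Set $\delta=2^9/\sqrt\kappa\leq1/4$. Let $n=2^J$ be the largest power of two with
$$
12n^2\leq Q,\qquad n^2\log_2n\leq4/\delta.
$$
Then $n\geq2$ and $J\ell\leq1$. Since $2n$ violates one of these conditions, $n\geq c\nu$. Moreover, $6/\mu\leq Q$ and $6/\sigma\leq\kappa$, so \eqref{eq:instance} belongs to $\mathcal P(\kappa,Q)$. Choose $M$ as in Lemma~\ref{lem:error} for $\bar k=N+nN'$.

Let $d=\dim\mathcal B^M+N+N'+1$. For a linear isometry $U:\mathcal B^M\to\mathbb R^d$, write $x^\perp=x-UU^\top x$ and define
$$
F^U(x)=F(U^\top x)+\frac\mu2\|x^\perp\|^2,\qquad
T^U_\sigma(x)=T_\sigma(U^\top x)+\frac\sigma2\|x^\perp\|^2.
$$
This problem has the same constants, its minimizer is $Ux^\star$, and
$$
(T^U_\sigma)^*(v)=T_\sigma^*(U^\top v)+\frac1{2\sigma}\|v^\perp\|^2.
$$

We construct $U$ while the method runs. Suppose that $U$ is fixed on $W_k$, initially with $k=0$, and that the method queries $p$. Put $k'=k+1$ for a coupled call and $k'=k+n$ for a free call. Extend $U$ isometrically to $W_{k'}$, choosing the new columns orthogonal to all queries made so far, including $p$. The dimension $d$ leaves room for every such extension.

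All later columns will also be orthogonal to $p$. Hence $U^\top p\in W_k$, and both $U^\top p$ and $p^\perp$ are already determined. By Lemma~\ref{lem:progress} and the formulas above, the answer depends only on the restriction of $U$ to $W_{k'}$. We return this answer and replace $k$ by $k'$.

When the method outputs $\hat x$, complete $U$ with columns orthogonal to $\hat x$ and to all queries. Every answer is then correct for $(F^U,T_\sigma^U)$, and $U^\top\hat x\in W_{\bar k}$. The component $\hat x^\perp$ can only increase the errors. Lemma~\ref{lem:error} bounds both ratios below by $\frac14e^{-4\delta(N/n+N')}$, which proves \eqref{eq:lower}.
\end{proof}

For $N'=0$ and $\varepsilon\leq1/16$, this is the lower bound in \eqref{eq:main}. The theorem also shows that occasional gradient averaging does not help. To improve on that bound by more than a constant factor, a method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ free calls.

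The constraint in the regularizer is not essential.

\begin{corollary}[Smooth regularizers]\label{cor:smooth}
Let $\kappa\geq2^{23}$ and $Q\geq48$. For the distance ratio, Theorem~\ref{thm:lower} holds with $1/8$ in place of $1/4$ on a problem in which both $F$ and the regularizer are finite, smooth, and strongly convex.
\end{corollary}
\begin{proof}
Construct \eqref{eq:instance} for $\kappa/2$ and add $\frac\eta2\|v\|^2$ to $T_\sigma^*$, with $0<\eta\leq1/\sigma$. The new regularizer is finite, $(1/\eta)$-smooth, and $(\sigma/2)$-strongly convex. The oracle point at $v$ changes by $\eta v$, so Lemma~\ref{lem:progress} remains valid.

At the old minimizer, the new oracle point is $x^\star-\eta\nabla F(x^\star)$. By \eqref{eq:gap}, the new minimizer tends to $x^\star\neq0$ as $\eta\downarrow0$. For small $\eta$, the distance bound of Lemma~\ref{lem:error} therefore holds on $W_{\bar k}$ with constant $1/8$. The rotation argument is unchanged.
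\end{proof}

These problems satisfy Assumption~(A) of \cite{CX}, with relative-smoothness constant $L=1+\kappa$. Taking $Q=\sqrt\kappa$ shows that, under this assumption, no deterministic method with coupled calls has a global cost of $\sqrt L$ times powers of $\log L$, $\log Q$, and $\log(1/\varepsilon)$. This includes AHNAG with any deterministic rule for its parameters based on these calls.

\section{Conclusion and future work}\label{sec:conclusion}
Calling the conjugate oracle only at computed negative gradients raises the complexity of \eqref{eq:reg} from $\kappa^{1/2}$ to $\kappa^{3/4}$, up to logarithmic factors. The additional work can be placed entirely on $F$. Algorithm~\ref{alg:main} uses $\widetilde O(\sqrt\kappa)$ oracle points from any starting point, and the stopping gap of GCG decays at the same rate.

The bounds in \eqref{eq:main} do not match exactly. For $\varepsilon\leq1/\kappa$, their ratio is $O(\sqrt{\log\kappa})$ when $Q\geq\sqrt\kappa$, and $O(\log\kappa)$ in general. Randomized methods that leave the span of earlier answers are not covered. The upper bound uses known constants, a Euclidean norm, and evaluations of $F$ outside $\dom T_\sigma$. Extending it to energies with an entropy term, such as the Poisson--Nernst--Planck example of \cite{CX}, requires a further idea.

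\begin{thebibliography}{99}
\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii, \emph{Entropy-smooth convex optimization cannot be accelerated}, arXiv:2607.27476, 2026.
\bibitem{Bach} F.~Bach, \emph{Duality between subgradient and conditional gradient methods}, SIAM J. Optim., 25 (2015).
\bibitem{BLM} K.~Bredies, D.~A. Lorenz, and P.~Maass, \emph{A generalized conditional gradient method and its connection to an iterative shrinkage method}, Comput. Optim. Appl., 42 (2009).
\bibitem{BL} M.~X. Burns and J.~Liang, \emph{Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging}, arXiv:2604.18321, 2026.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{CX} L.~Chen and Z.~Xu, \emph{Acceleration of generalized conditional gradient methods}, arXiv:2610.25473, 2026.
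\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an, \emph{Complementary composite minimization, small gradients in general norms, and applications}, arXiv:2101.11041, 2021.
\bibitem{DTdB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte, \emph{Optimal complexity and certification of Bregman first-order methods}, Math. Program., 194 (2022).
\bibitem{GL} B.~Grimmer and N.~Liu, \emph{Lower bounds for linear minimization oracle methods optimizing over strongly convex sets}, arXiv:2602.22608, 2026.
\bibitem{Jaggi} M.~Jaggi, \emph{Revisiting Frank--Wolfe: projection-free sparse convex optimization}, ICML, 2013.
\bibitem{KF} D.~Kim and J.~A. Fessler, \emph{Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions}, J. Optim. Theory Appl., 188 (2021).
\bibitem{KBBGS} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari, \emph{Optimal gradient sliding and its application to optimal distributed optimization under similarity}, NeurIPS, 2022.
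\bibitem{LZ} G.~Lan and Y.~Zhou, \emph{Random gradient extrapolation for distributed and stochastic optimization}, SIAM J. Optim., 28 (2018).
\bibitem{LFN} H.~Lu, R.~M. Freund, and Y.~Nesterov, \emph{Relatively smooth convex optimization by first-order methods, and applications}, SIAM J. Optim., 28 (2018).
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nesterov} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.
\bibitem{NGGD} Y.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky, \emph{Primal--dual accelerated gradient methods with small-dimensional relaxation oracle}, Optim. Methods Softw., 36 (2021).
\bibitem{OD} B.~O'Donoghue, \emph{Heavy-ball Frank--Wolfe can converge or cycle on the same problem depending on the split}, arXiv:2612.18620, 2026.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter, \emph{A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal., 7 (1999).
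\end{thebibliography}
\end{document}
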